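# Finite switching and terminal chattering in regularized fractional optimal control with piecewise analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal control of a system of Caputo equations, with orders in $(0,1]$, that is nonlinear in the state and affine in the control. The control takes values in a polytope and has a positive quadratic cost, and the data are analytic, piecewise in time. In the absence of a terminal cost, we prove that every local minimizer consists of finitely many analytic arcs, on each of which the active constraints do not change. No transversality, strict complementarity or second order condition is needed. With a terminal cost the conclusion persists if all orders exceed $1/2$, or if the state equation is linear with constant coefficients. It fails, for each $\gamma<1/2$, for a strongly convex problem with orders $\gamma$ and $1-\gamma$. The main tool is a unique continuation theorem for weakly singular equations whose local expansions may diverge. As an application, a scheme with sufficiently many free knots and degree $N$ converges like $\exp(-cN/\log N)$ for the linear quadratic problem without terminal cost.

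## 1 Introduction

The accuracy with which an optimal control can be approximated is dictated by its regularity. A constrained control loses regularity whenever a constraint becomes active or inactive, and a method of high order has to resolve each of these events. One would therefore like to know, from the data alone, that there are only finitely many of them. For fractional differential equations the question is delicate, since the state depends on the whole past and the adjoint state on the whole future. Otárola and Salgado [17] isolated the finite dimensional, linear quadratic, box constrained problem as the model on which to understand such effects, and identified low regularity as the obstacle to convergence rates. The purpose of this work is to determine the structure of the solution of that problem, and of its nonlinear counterparts, when the data are piecewise analytic.

The setting is as follows. We are given $T,\mu>0$, orders $\gamma_1,\dots,\gamma_n\in(0,1]$, an initial state $u_0\in\mathbb R^n$, and a nonempty compact convex polytope $K\subset\mathbb R^m$. We write $\gamma=\min_i\gamma_i$. We seek to minimize the *cost functional*

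$$J(u,z)=\Psi(u(T))+\int_0^T\Big(L(t,u)+\frac\mu2|z|^2\Big)\,dt \tag{1.1}$$

subject to the *state equation*

$$\mathrm d_t^{\gamma_i}u_i=\big(f(t,u)+\mathcal B(t,u)z\big)_i,\quad i=1,\dots,n,\qquad u(0)=u_0, \tag{1.2}$$

and the *control constraints*

$$z\in Z_{\rm ad}=\{z\in L^\infty(0,T;\mathbb R^m): z(t)\in K\text{ a.e.}\}. \tag{1.3}$$

Here $\mathrm d_t^\alpha$ is the Caputo derivative and $\mathcal B$ is an $n\times m$ matrix. The following hypothesis is in force throughout.

**(A)** The function $\Psi$ is real analytic on $\mathbb R^n$. There is a finite set $\mathcal S_0\subset[0,T]$, containing $0$ and $T$, with this property: for every component $I$ of $[0,T]\setminus\mathcal S_0$, the restrictions of $f$, $\mathcal B$ and $L$ to $I\times\mathbb R^n$ extend real analytically to a neighborhood of $\bar I\times\mathbb R^n$.

The problem of [17] has a single order, a box $K$, $\Psi=0$, $f=f_0(t)-\mathcal Au$, $\mathcal B$ equal to the identity, and $L=\frac12|\mathcal Cu-u_d(t)|^2$. It satisfies (A) when $f_0$ and $u_d$ are piecewise analytic.

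An *arc* is an open interval on which the state, the adjoint state and the control are real analytic, and the control stays in the relative interior of one face of $K$. Under (A) we prove the following.

- Every local minimizer consists of finitely many arcs in each of three cases: $\Psi=0$; $\gamma>1/2$; or (1.2) is linear with constant coefficients. In general, arcs can accumulate only at $T$ (Theorem 2).
- The threshold $1/2$ cannot be lowered. For each $\gamma<1/2$ there is a problem with a terminal cost, orders $\gamma$ and $1-\gamma$, and a strongly convex reduced cost, whose optimal control switches infinitely often (Theorem 3).
- For the linear quadratic problem with $\Psi=0$, a scheme of degree $N$ with sufficiently many free knots has error $O(\exp(-cN/\log N))$ (Theorem 4).

The study of fractional optimal control goes back at least to [1], and maximum principles are proved in [3, 14]. The papers [2, 17] show convergence of discretizations without rates. For the subdiffusion equation, Jin, Li and Zhou [11] obtained the temporal order $\min\{1/2+\gamma-\varepsilon,1\}$, and Wang, Li and Xie [23] obtained first order on graded meshes. These analyses control at most one time derivative of the optimal control, and they do not describe its switching times. When all orders equal one, finiteness of the number of arcs is classical; see Brunovský [4] and Sussmann [20]. We know of no published counterpart of these theorems for (1.1)–(1.3) with fractional orders.

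The classical arguments rely on convergent local expansions. Forward fractional equations have these too [15]. For equations that look both forward and backward, one instead has asymptotic expansions in powers and logarithms [9], much as for conformal maps at a corner [13]. They can diverge even for a scalar linear quadratic problem (Proposition 4). An expansion alone therefore does not prevent a switching function from vanishing to infinite order at a point while oscillating near it. Strong unique continuation for the fractional Laplacian [8, 18] does not settle the matter either: here only certain functions of the solution vanish to infinite order, and possibly from one side only.

The same difficulty arises in Dulac's problem on limit cycles. Ilyashenko [10] overcame it, for hyperbolic polycycles, by continuation to a large part of the Riemann surface of the logarithm and the Phragmén–Lindelöf principle. Kaiser [12] applied that method to corner singularities of harmonic functions. We borrow this idea, but it cannot be used directly, since a function with infinitely many switches has no holomorphic continuation. Our main step is to remove the switches below a variable scale, and to assemble the resulting holomorphic functions into an almost holomorphic extension, in the spirit of [7]. Its $\bar\partial$ derivative is bounded by the switching functions themselves, so that a weighted argument going back to Carleman [5] applies.

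Section 1.1 collects some formulas. Section 2 treats a general weakly singular equation near a point and contains the unique continuation theorem. Section 3 applies it to the optimization problem, presents the examples, and analyzes the discretization. We write $A\lesssim B$ for $A\le CB$, and $|\cdot|$ is the Euclidean norm.

### 1.1 Fractional derivatives and integrals

For $\alpha>0$ we set

$$I_t^\alpha v(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}v(s)\,ds,\qquad I_{T-t}^\alpha v(t)=\frac1{\Gamma(\alpha)}\int_t^T(s-t)^{\alpha-1}v(s)\,ds .$$

These operators are adjoint to each other, and each family is a semigroup in $\alpha$. For $\alpha\le1$ they map $L^\infty(0,T)$ into $C^{0,\alpha}([0,T])$; see [19]. We put $\mathbf I=\operatorname{diag}(I_t^{\gamma_i})$ and $\mathbf I^*=\operatorname{diag}(I_{T-t}^{\gamma_i})$. As usual, (1.2) means that $u$ is continuous and

$$u=u_0+\mathbf I\,[f(\cdot,u)+\mathcal B(\cdot,u)z]. \tag{1.4}$$

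We need the action of these integrals on powers. For $\operatorname{Re}\beta>-1$,

$$\frac1{\Gamma(\alpha)}\int_0^r(r-\rho)^{\alpha-1}\rho^\beta\,d\rho=\frac{\Gamma(\beta+1)}{\Gamma(\beta+\alpha+1)}\,r^{\beta+\alpha}. \tag{1.5}$$

For $0<r<1$ and complex $\beta$ with $\beta+\alpha\notin\mathbb N_0$,

$$\frac1{\Gamma(\alpha)}\int_r^1(\rho-r)^{\alpha-1}\rho^\beta\,d\rho=\frac{\Gamma(-\beta-\alpha)}{\Gamma(-\beta)}\,r^{\beta+\alpha}+R_{\alpha,\beta}(r), \tag{1.6}$$

where

$$R_{\alpha,\beta}(r)=\frac1{\Gamma(\alpha)}\sum_{j\ge0}\binom{\alpha-1}{j}\frac{(-r)^j}{\beta+\alpha-j}$$

is analytic for $|r|<1$. When $\operatorname{Re}\beta<-\alpha$, formula (1.6) follows by writing $\int_r^1=\int_r^\infty-\int_1^\infty$. The general case follows by analytic continuation in $\beta$.

## 2 The local equation

Near any fixed time, the optimality system can be written in terms of the distance $r$ to that time by means of the operators

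$$\mathsf A\psi(r)=r^\nu\int_0^1v^{\beta-1}(1\pm v)^{\alpha-1}\psi(rv)\,dv,\qquad \mathsf B\psi(r)=\int_r^\delta\rho^{\nu-1}\Big(1\pm\frac r\rho\Big)^{\alpha-1}\psi(\rho)\,d\rho, \tag{2.1}$$

where $\alpha\in(0,1]$ and $\beta,\nu>0$. Let $\mathcal K_\delta$ be a finite sum of such operators, each with its own parameters and sign, and each multiplied by a constant real $d\times d'$ matrix. Only the upper limit in $\mathsf B$ depends on $\delta$. We fix $\epsilon\in(0,1/2)$ such that all the parameters $\alpha,\beta,\nu$ are at least $2\epsilon$.

In this section, $X\in C([0,\delta_0];\mathbb R^d)$ and $\phi\in C((0,\delta_0];\mathbb R^{d'})$ are functions that satisfy, for all sufficiently small $r>0$,

$$X(r)=H(r)+\mathcal K_{\delta_0}\phi(r),\qquad \phi(r)\in\{\Phi_1(X(r)),\dots,\Phi_{j_*}(X(r))\}. \tag{2.2}$$

Here $H$ is real analytic near $0$, and the finitely many *branches* $\Phi_j$ are real analytic near $X(0)$. In particular, $\phi$ is bounded. Nothing is assumed about how often $\phi$ passes from one branch to another.

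### 2.1 Asymptotic expansions

Let $\Lambda\subset(0,\infty)$ be the additive semigroup generated by $1$ and the exponents $\nu$ in $\mathcal K_{\delta_0}$. It has finitely many elements in each bounded interval. Let $\mathcal P$ be the algebra spanned by the constant $1$ and the functions $r^\lambda(\log r)^k$, with $\lambda\in\Lambda$ and $k\in\mathbb N_0$.

For $\sigma\ge0$, we denote by $\mathcal E_\sigma$ the class of bounded measurable functions whose components differ from elements of $\mathcal P$ by $O(r^\sigma)$ as $r\downarrow0$. We set $\mathcal E_\infty=\bigcap_\sigma\mathcal E_\sigma$. A function is *flat* if it is $O(r^\sigma)$ for every $\sigma$. Since a nonzero element of $\mathcal P$ has a leading term,

$$\psi\in\mathcal E_\sigma\quad\Longrightarrow\quad \psi=O(r^\sigma)\ \text{ or }\ \lim_{r\downarrow0}r^{-\sigma}|\psi(r)|=\infty. \tag{2.3}$$

**Lemma 1 (gain of order).** *For every $\sigma\geq0$, the operator $\mathcal K_{\delta_0}$ maps $\mathcal E_\sigma$ into $\mathcal E_{\sigma+\epsilon}$.*

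*Proof.* The operator $\mathsf A$ maps $r^\lambda(\log r)^k$ to $r^{\lambda+\nu}$ times a polynomial in $\log r$, and it maps $O(r^\sigma)$ to $O(r^{\sigma+\nu})$. To treat $\mathsf B$ we write, for $0<v<1$,

$$(1\pm v)^{\alpha-1}=\sum_{j<N}c_jv^j+e_N(v),\qquad |e_N(v)|\lesssim v^N(1-v)^{\alpha-1},$$

so that

$$\mathsf B\psi(r)=\sum_{j<N}c_jr^j\int_r^{\delta_0}\rho^{\nu-1-j}\psi\,d\rho+\int_r^{\delta_0}\rho^{\nu-1}e_N(r/\rho)\psi\,d\rho .$$

Suppose first that $\psi=O(\rho^\sigma)$. Choose a noninteger $\tau\in(\sigma+\epsilon,\sigma+\nu)$ and let $N=\lceil\tau\rceil$. Then $|\rho^{\nu-1}\psi|\lesssim\rho^{\tau-1}$. Writing $\int_r^{\delta_0}=\int_0^{\delta_0}-\int_0^r$ shows that the $j$th term of the sum is a multiple of $r^j$ plus $O(r^\tau)$. The last integral is bounded by a multiple of $r^\tau\int_0^1v^{-\tau-1}|e_N(v)|\,dv\lesssim r^\tau$.

Now let $\psi=\rho^\lambda(\log\rho)^k$, where $\lambda=k=0$ is allowed, and take $N>\max\{\lambda+\nu,\sigma+\epsilon\}$. The $j$th term is a multiple of $r^j$ plus $r^{\lambda+\nu}$ times a polynomial in $\log r$. In the last integral we write $\int_r^{\delta_0}=\int_r^\infty-\int_{\delta_0}^\infty$. By scaling, the first part is $r^{\lambda+\nu}$ times a polynomial in $\log r$. The second is $O(r^N)$. ∎

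The proof also shows that, apart from integer powers, a term of exponent $\lambda+\nu$ in $\mathsf A\psi$ or $\mathsf B\psi$ arises only from the terms of exponent $\lambda$ in $\psi$.

**Lemma 2 (expansions).** *If $g$ is real analytic near $X(0)$, then $g(X)\in\mathcal E_\infty$. Moreover, there is a set of indices $\mathcal I$ such that $\phi(r)\in\{\Phi_j(X(r)):j\in\mathcal I\}$ for all small $r$, and $\Phi_i(X)-\Phi_j(X)$ is flat for all $i,j\in\mathcal I$.*

*Proof.* Suppose that $X\in\mathcal E_\sigma$ for some $\sigma>0$. Since $\mathcal P$ is an algebra, Taylor's formula gives $g(X)\in\mathcal E_\sigma$ for every analytic $g$, and in particular for the branches.

Call $i$ and $j$ equivalent if $\Phi_i(X)-\Phi_j(X)=O(r^\sigma)$. By (2.3), there is $r_0>0$ such that inequivalent branches take different values at every point of $(0,r_0)$. To each equivalence class we associate the set of $r\in(0,r_0)$ at which $\phi$ agrees with a branch of that class. These finitely many sets are relatively closed and disjoint, and they cover $(0,r_0)$ if $r_0$ is small. Hence one of them is the whole interval. In particular, $\phi\in\mathcal E_\sigma$.

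Lemma 1 and (2.2) now give $X\in\mathcal E_{\sigma+\epsilon}$. The induction starts because $\phi\in\mathcal E_0$ implies $X\in\mathcal E_\epsilon$. This proves the first assertion. For $\sigma$ large enough, two branches are equivalent only if their difference is flat, which proves the second. ∎

### 2.2 Holomorphic continuation

Let $\Phi$ be one of the branches with index in $\mathcal I$, and set $w=\phi-\Phi(X)$. Let $G$ be the vector that collects the functions $\Phi_j-\Phi$, $j\in\mathcal I$, together with any prescribed analytic function $g$ for which $g(X)$ is flat. Then, for small $r$,

$$\phi=\Phi(X)+w,\qquad |w|\le|G(X)|,\qquad G(X)\text{ is flat}. \tag{2.4}$$

Our goal is to show that $G(X)$ vanishes near $0$.

Fix a closed ball $\mathbb B\subset\mathbb C^d$, centered at $X(0)$, so small that $\Phi$ and $G$ are holomorphic in a neighborhood of it. They are then bounded and Lipschitz on $\mathbb B$. We work on $(0,\delta]$, where $\delta=e^{-\ell}$ and $\ell$ is large. In particular, (2.2) and (2.4) hold there and $X$ takes values in $\mathbb B$. *In the rest of Section 2, hidden constants do not depend on $\ell$, nor on the parameters $a,b,h,\sigma$ introduced below.*

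On $(0,\delta]$ we have $X=H_\delta+\mathcal K_\delta\phi$, where $H_\delta-H$ is a combination of the integrals

$$\int_\delta^{\delta_0}\rho^{\nu-1}(1\pm r/\rho)^{\alpha-1}\phi(\rho)\,d\rho .$$

By the binomial series, each of them is a power series in $r$ that converges absolutely for complex $|r|\le\delta$. On this disk it differs from its value at $0$ by at most a multiple of

$$\int_\delta^\infty\rho^{2\epsilon-1}\big[(1-\delta/\rho)^{\alpha-1}-1\big]d\rho\lesssim\delta^{2\epsilon}.$$

The same bound, with $r$ in place of $\delta$, shows that $|\mathcal K_\delta\phi|\lesssim\delta^{2\epsilon}$ on $(0,\delta]$. Therefore

$$\sup_{|r|\le\delta}|H_\delta(r)-X(0)|\lesssim e^{-2\epsilon\ell}. \tag{2.5}$$

We now put $r=e^{-\zeta}$, with $\zeta=\xi+i\theta$, and keep the same letters for functions of the new variable. Thus $X$ and $w$ are defined on $[\ell,\infty)$, and $H_\delta$ on $\{\xi\ge\ell\}$. Define

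$$\Omega=\Omega_\ell=\{\zeta:\ \xi>\ell,\ |\zeta|<e^{\epsilon\xi}\}. \tag{2.6}$$

We assume that $1/\epsilon<\ell<e^{\epsilon\ell}$. Then $\epsilon\xi-\log|\zeta|$ increases with $\xi$. Hence, for $\zeta\in\bar\Omega$, the path

$$\Pi_\zeta=[\ell,\xi]\cup[\xi,\zeta]\cup(\zeta+[0,\infty))$$

lies in $\bar\Omega$. With $k(v)=(1\pm e^{-v})^{\alpha-1}$, taken with the principal branch for $\operatorname{Re}v\ge0$, the operators (2.1) become

$$\mathsf A\psi(\zeta)=e^{-\nu\zeta}\int_0^\infty e^{-\beta v}k(v)\psi(\zeta+v)\,dv,\qquad \mathsf B\psi(\zeta)=\int_{[\ell,\xi]\cup[\xi,\zeta]}e^{-\nu\eta}k(\zeta-\eta)\psi(\eta)\,d\eta .$$

These formulas hold for real $\zeta$, and we take them as definitions for complex $\zeta$. We denote by $\mathcal K$ the corresponding extension of $\mathcal K_\delta$.

Set

$$\kappa(v)=1+\operatorname{dist}(v,i\pi\mathbb Z)^{2\epsilon-1},\qquad \mathcal M\psi(\zeta)=\int_{\Pi_\zeta}e^{-2\epsilon\operatorname{Re}\eta}\kappa(\zeta-\eta)\psi(\eta)\,|d\eta| .$$

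For $\operatorname{Re}v\ge0$ we have $|1\pm e^{-v}|\gtrsim\min\{1,\operatorname{dist}(v,i\pi\mathbb Z)\}$. Thus $|k|\lesssim\kappa$, and

$$|\mathcal K\psi|\lesssim\mathcal M|\psi|. \tag{2.7}$$

**Lemma 3 (properties of $\mathcal M$).** *For $\zeta\in\bar\Omega$ and $\omega\in\mathbb C$,*

$$\mathcal M1(\zeta)\lesssim e^{-\epsilon\ell},\qquad \mathcal M[\kappa(\cdot-\omega)](\zeta)\lesssim e^{-\epsilon\ell}\kappa(\zeta-\omega).$$

*Proof.* The integral of $\kappa$ over any segment of length $h\le1$ is at most a multiple of $h^{2\epsilon}$. The vertical part of $\Pi_\zeta$ has length at most $e^{\epsilon\xi}$. Splitting the path into segments of length at most one gives, uniformly in $\omega$,

$$\int_{\Pi_\zeta}e^{-2\epsilon\operatorname{Re}\eta}\kappa(\eta-\omega)\,|d\eta|\lesssim e^{-2\epsilon\ell}+e^{-\epsilon\xi}\lesssim e^{-\epsilon\ell}. \tag{2.8}$$

Since $\kappa$ is even, the choice $\omega=\zeta$ yields the first estimate.

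The distance to the group $i\pi\mathbb Z$ is subadditive, so $\min\{\kappa(v),\kappa(v')\}\le2\kappa(v+v')$. Consequently

$$\kappa(\zeta-\eta)\kappa(\eta-\omega)\le2\kappa(\zeta-\omega)\big[\kappa(\zeta-\eta)+\kappa(\eta-\omega)\big],$$

and the second estimate follows from (2.8). ∎

We next remove the perturbation $w$ below the scale $e^{-a}$. For $a\in[\ell,\infty]$, let $w_a$ equal $w$ on the real interval $[\ell,a)$ and zero on the rest of $\bar\Omega$. Set

$$\Sigma_a=[\ell,\infty)\cup\{\zeta\in\bar\Omega:\xi\ge a\}.$$

Let $\mathbb H_a$ be the Banach space of bounded continuous functions on $\Sigma_a$ that are holomorphic in its interior. The sets $\Sigma_a$ decrease as $a$ increases, and $\Pi_\zeta\subset\Sigma_a$ whenever $\zeta\in\Sigma_a$.

**Lemma 4 (holomorphy).** *If $\psi-w_a\in\mathbb H_a$, then $\mathcal K\psi\in\mathbb H_a$.*

*Proof.* Boundedness follows from (2.7) and Lemma 3.

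By dominated convergence, $\mathsf A\psi$ is continuous on $\bar\Omega\cap\{\xi\ge a\}$ and holomorphic in the interior of this set. On $[\ell,\infty)$ it is continuous, being an exponential times the convolution of an integrable function with a bounded one. Since $\Sigma_a$ is the union of these two closed sets, $\mathsf A\psi\in\mathbb H_a$.

For $h>0$, let $\mathsf B_h$ be obtained from $\mathsf B$ by replacing $k$ with $k(\cdot+h)$, which is holomorphic for $\operatorname{Re}v>-h$. Then $\mathsf B_h\psi$ is continuous on $\Sigma_a$. Let $\zeta_0=\xi_0+i\theta_0$ be an interior point of $\Sigma_a$. For $\zeta$ near $\zeta_0$, the integrand is holomorphic in $\eta$ on the simply connected set $\{\eta\in\Omega:a<\operatorname{Re}\eta<\xi_0+h/2\}$. We may therefore replace the path by $[\ell,\xi_0]\cup[\xi_0,\zeta_0]\cup[\zeta_0,\zeta]$, which shows that $\mathsf B_h\psi$ is holomorphic near $\zeta_0$.

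Finally, let $\rho\in(0,1)$. For $\operatorname{Re}v\ge0$ we have $|k(v+h)|\lesssim\kappa(v)$. Hence the part of the path where $\operatorname{dist}(\zeta-\eta,i\pi\mathbb Z)<\rho$ contributes $O(\rho^{2\epsilon})$ to both $\mathsf B_h\psi$ and $\mathsf B\psi$, uniformly in $\zeta$ and $h$. On the rest of the path the kernels converge uniformly as $h\downarrow0$. Thus $\mathsf B_h\psi\to\mathsf B\psi$ uniformly on $\Sigma_a$. ∎

**Proposition 1 (truncated problems).** *Let $\ell$ be large enough. For every $a\in[\ell,\infty]$ there is a unique $Y_a\in\mathbb H_a$, with values in $\mathbb B$, such that*

$$Y_a=H_\delta+\mathcal K[\Phi(Y_a)+w_a]\quad\text{on }\Sigma_a. \tag{2.9}$$

*We have $Y_\infty=X$. For $\ell\le a<b\le\infty$,*

$$|Y_b(\zeta)-Y_a(\zeta)|\lesssim\int_a^be^{-2\epsilon\omega}\kappa(\zeta-\omega)|w(\omega)|\,d\omega,\qquad\zeta\in\Sigma_b. \tag{2.10}$$

*Proof.* By (2.5), (2.7) and Lemmas 3 and 4, the right hand side of (2.9) defines a contraction of the set of $\mathbb B$-valued elements of $\mathbb H_a$ into itself, once $\ell$ exceeds a number independent of $a$. Uniqueness gives $Y_\infty=X$.

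Let $\Delta=|Y_b-Y_a|$, and let $E$ denote the integral in (2.10). Subtracting the two equations on $\Sigma_b$, we obtain

$$\Delta\le C_1\mathcal M\Delta+C_1E,$$

with $C_1$ independent of $\ell,a,b$. By Lemma 3 and Tonelli's theorem, for large $\ell$ we have $C_1\mathcal M1\le\frac12$ and $C_1\mathcal ME\le\frac12E$. Iterating $j$ times gives $\Delta\le2^{-j}\sup\Delta+2C_1E$. Let $j\to\infty$. ∎

### 2.3 Unique continuation

On the vertical line $\operatorname{Re}\zeta=\xi$ we now use the problem truncated exactly at $a=\xi$. That is, we define

$$F(\zeta)=G\big(Y_{\operatorname{Re}\zeta}(\zeta)\big),\qquad\zeta\in\bar\Omega .$$

With this choice, the failure of holomorphy on each line is controlled by the value of $w$ at the foot of that same line. We write $\bar\partial=\frac12(\partial_\xi+i\partial_\theta)$.

**Lemma 5 (almost holomorphic extension).** *The function $F$ is continuous on $\bar\Omega$, and $|F|\le\max_{\mathbb B}|G|$. Its distributional derivative $\bar\partial F$ is a locally integrable function in $\Omega$, and*

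$$|\bar\partial F(\zeta)|\lesssim e^{-2\epsilon\xi}\,|\sin\theta|^{2\epsilon-1}\,|w(\xi)|\quad\text{a.e. in }\Omega, \tag{2.11}$$

$$|F(\xi)-G(X(\xi))|\lesssim e^{-2\epsilon\xi}\sup_{\omega\ge\xi}|w(\omega)|,\qquad\xi\ge\ell. \tag{2.12}$$

*Proof.* Estimate (2.12) follows from (2.10) with $a=\xi$ and $b=\infty$. For $h\le1$, (2.10) also gives

$$|F(\zeta)-G(Y_a(\zeta))|\lesssim h^{2\epsilon}\qquad\text{if }a\le\xi\le a+h. \tag{2.13}$$

Since each $G(Y_a)$ is continuous, so is $F$.

Let $a_j=\ell+jh$, and let $F_h=G(Y_{a_j})$ in the strip $a_j\le\xi<a_{j+1}$. By (2.13), $F_h\to F$ uniformly as $h\downarrow0$. The function $F_h$ is holomorphic inside each strip. Thus, for $\chi\in C_c^\infty(\Omega)$,

$$\int_\Omega F_h\,\bar\partial\chi=-\frac12\sum_{j\ge1}\int\big[G(Y_{a_j})-G(Y_{a_{j-1}})\big](a_j+i\theta)\,\chi(a_j+i\theta)\,d\theta .$$

For real $\omega$ we have $\kappa(\zeta-\omega)\le2|\sin\theta|^{2\epsilon-1}$. By (2.10), the jump across $\xi=a_j$ is therefore bounded by a multiple of

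$$|\sin\theta|^{2\epsilon-1}\int_{a_{j-1}}^{a_j}e^{-2\epsilon\omega}|w(\omega)|\,d\omega .$$

Letting $h\downarrow0$, we find

$$\Big|\int_\Omega F\,\bar\partial\chi\Big|\lesssim\int_\Omega e^{-2\epsilon\xi}|\sin\theta|^{2\epsilon-1}|w(\xi)|\,|\chi|\,d\xi\,d\theta .$$

The weight on the right is locally integrable, and (2.11) follows by duality. ∎

**Proposition 2 (unique continuation).** *If $\ell$ is large enough, then $G(X(\xi))=0$ for all $\xi\ge\ell$.*

*Proof.* Let $\Theta(\zeta)=\zeta-\epsilon^{-1}\log\zeta$. This function is holomorphic for $\xi>0$, and it is positive and strictly increasing on $[\ell,\infty)$. Moreover,

$$\operatorname{Re}\Theta(\zeta)\le\Theta(\xi)\le\xi\ \text{ in }\bar\Omega,\qquad \operatorname{Re}\Theta\le\Theta(\ell)\ \text{ on }\partial\Omega, \tag{2.14}$$

where the last inequality uses that $\operatorname{Re}\Theta=0$ on the curved part of $\partial\Omega$. For $\sigma>0$ define

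$$M_\sigma=\sup_{\xi\ge\ell}e^{\sigma\Theta(\xi)}|G(X(\xi))| .$$

This number is finite because $G(X)$ is flat. From (2.4), (2.11), (2.12) and the properties of $\Theta$ we obtain

$$|e^{\sigma\Theta}\bar\partial F|\lesssim M_\sigma e^{-2\epsilon\xi}|\sin\theta|^{2\epsilon-1},\qquad e^{\sigma\Theta(\xi)}|F(\xi)-G(X(\xi))|\lesssim e^{-\epsilon\ell}M_\sigma. \tag{2.15}$$

*Step 1: correction to a holomorphic function.* Consider the Cauchy transform

$$V(\zeta)=\frac1\pi\int_\Omega\frac{e^{\sigma\Theta(\zeta')}\bar\partial F(\zeta')}{\zeta-\zeta'}\,d\xi'\,d\theta' .$$

The vertical sections of $\Omega$ have length at most $2e^{\epsilon\xi'}$. By (2.15), the region $|\zeta-\zeta'|\ge1$ therefore contributes at most a multiple of $e^{-\epsilon\ell}M_\sigma$. Near $\zeta$ we use $|\zeta-\zeta'|\ge|\xi-\xi'|^{1-\epsilon}|\theta-\theta'|^\epsilon$, which gives

$$\frac{|\sin\theta'|^{2\epsilon-1}}{|\zeta-\zeta'|}\le|\xi-\xi'|^{\epsilon-1}\big(|\theta-\theta'|^{\epsilon-1}+|\sin\theta'|^{\epsilon-1}\big).$$

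Hence a disk of radius $\rho\le1$ around $\zeta$ contributes at most a multiple of $\rho^{2\epsilon}e^{-2\epsilon\ell}M_\sigma$, uniformly in $\zeta$. It follows that $V$ is continuous and

$$\sup|V|\lesssim e^{-\epsilon\ell}M_\sigma. \tag{2.16}$$

The function $U=e^{\sigma\Theta}F-V$ is continuous on $\bar\Omega$ and satisfies $\bar\partial U=0$ in the sense of distributions. By Weyl's lemma, it is holomorphic in $\Omega$.

*Step 2: the Phragmén–Lindelöf argument.* By (2.14) and (2.16), $U$ is bounded on $\partial\Omega$ and is $O(e^{\sigma|\zeta|})$ in $\Omega$. By (2.15) and the finiteness of $M_\sigma$, it is also bounded on $[\ell,\infty)$.

For $h>0$, the function

$$U(\zeta)\exp\big(-h(e^{\mp i\pi/4}\zeta)^{3/2}\big)$$

tends to zero at infinity in $\Omega\cap\{\pm\theta>0\}$, and the exponential factor has modulus at most one there. We apply the maximum principle in these two sets and let $h\downarrow0$. This shows that $U$ is bounded in $\Omega$. We may then apply the maximum principle to $\zeta^{-h}U$ in all of $\Omega$ and let $h\downarrow0$ again. The result is

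$$\sup_{\bar\Omega}|U|\le\sup_{\partial\Omega}|U|\le e^{\sigma\Theta(\ell)}\max_{\mathbb B}|G|+\sup|V| .$$

*Step 3: absorption.* Combining this bound with (2.15) and (2.16) on the real axis gives

$$M_\sigma\le e^{\sigma\Theta(\ell)}\max_{\mathbb B}|G|+C_2e^{-\epsilon\ell}M_\sigma,$$

where $C_2$ depends on neither $\sigma$ nor $\ell$. If $C_2e^{-\epsilon\ell}\le\frac12$, then for every $\sigma>0$

$$|G(X(\xi))|\le2e^{-\sigma(\Theta(\xi)-\Theta(\ell))}\max_{\mathbb B}|G| .$$

For $\xi>\ell$ we let $\sigma\to\infty$. The case $\xi=\ell$ follows by continuity. ∎

We return to the variable $r$ and collect our conclusions.

**Theorem 1 (local structure).** *Let $X$ and $\phi$ be as in (2.2), with $H$ and the branches $\Phi_j$ real analytic. Let $g$ be a real valued function, real analytic near $X(0)$. Then $g(X)\in\mathcal E_\infty$, and the following hold.*

1. *There is a single index $j$ such that $\phi(r)=\Phi_j(X(r))$ for all small $r>0$.*
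2. *Either $g(X(r))=0$ for all small $r>0$, or $g(X(r))\sim c\,r^\lambda|\log r|^k$ as $r\downarrow0$, for some $c\ne0$, $\lambda\geq0$ and $k\in\mathbb N_0$.*
3. *For large $\ell$, the function $\xi\mapsto g(X(e^{-\xi}))$ has a bounded holomorphic extension to $\Omega_\ell$. In particular, $g(X)$ is real analytic for small $r>0$.*

*Proof.* The expansion is given by Lemma 2. Proposition 2 and (2.4) show that $w=0$, which is item 1. If $g(X)$ is not flat, its expansion has a leading term. If it is flat, we include $g$ in $G$, and Proposition 2 shows that it vanishes. This is item 2.

For item 3, choose $\mathbb B$ so small that $g$ is also holomorphic near it. Since $w=0$, estimate (2.10) gives $Y_\ell=X$ on $[\ell,\infty)$. Hence $g(Y_\ell)$ is the required extension. ∎

## 3 The optimization problem

### 3.1 Optimality conditions

A pair $(u,z)$ is *admissible* if it satisfies (1.3) and (1.4). It is a *local minimizer* if it minimizes $J$ among the admissible pairs in some $L^\infty\times L^\infty$ neighborhood. Given an admissible pair $(\check u,\check z)$, we set

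$$D(t)=\partial_u\big[f(t,u)+\mathcal B(t,u)\check z(t)\big]_{u=\check u(t)},\qquad p_{T,i}(t)=\frac{(T-t)^{\gamma_i-1}}{\Gamma(\gamma_i)}\,\partial_i\Psi(\check u(T)).$$

The *adjoint state* is the integrable solution of

$$\check p=p_T+\mathbf I^*\big[D^\top\check p+\nabla_uL(\cdot,\check u)\big]. \tag{3.1}$$

The matrix $D$ is bounded, so $|(\mathbf I^*D^\top)^jv|\le C^jI_{T-t}^{j\gamma}|v|$. By the Neumann series and (1.5), equation (3.1) has a unique solution, and $|\check p-p_T|\lesssim(T-t)^{2\gamma-1}$. It follows that $\check p$ is continuous on $[0,T)$ and

$$(T-t)^{1-\gamma}\check p\in C([0,T];\mathbb R^n). \tag{3.2}$$

If $\Psi=0$, then $\check p$ is bounded and belongs to $C^{0,\gamma}([0,T];\mathbb R^n)$.

The next result is standard; compare [3, 14]. We denote by $\Pr_K$ the Euclidean projection onto $K$.

**Proposition 3 (optimality conditions).** *Every local minimizer satisfies*

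$$\check z=\Pr\nolimits_K\big(-\mu^{-1}\mathcal B(\cdot,\check u)^\top\check p\big)\quad\text{a.e. in }(0,T). \tag{3.3}$$

*Proof.* The operator $1-\mathbf ID$ is invertible on continuous functions, again by the Neumann series. By the implicit function theorem, the state is a $C^1$ function of the control in an $L^\infty$ neighborhood of $\check z$. Its derivative $v$ in the direction $h$ solves $v=\mathbf I[Dv+\mathcal Bh]$.

Multiply (3.1) by $Dv+\mathcal Bh$ and integrate. After canceling $\int\check p\cdot Dv$, we get

$$\int_0^T\check p\cdot\mathcal Bh\,dt=\nabla\Psi(\check u(T))\cdot v(T)+\int_0^T\nabla_uL\cdot v\,dt .$$

Local optimality thus gives $\int_0^T(\mathcal B^\top\check p+\mu\check z)\cdot(z-\check z)\,dt\ge0$ for all $z\in Z_{\rm ad}$. This is equivalent to (3.3). ∎

We call $(\check u,\check z,\check p)$ an *extremal* if it satisfies (1.4), (3.1) and (3.3). We always use the representative of $\check z$ given by (3.3), which is continuous outside $\mathcal S_0$.

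For a face $E$ of $K$, including $K$ itself, let $y\mapsto Q_Ey+c_E$ be the orthogonal projection onto the affine hull of $E$. Then

$$\Pr\nolimits_Ky=Q_Ey+c_E\quad\text{whenever }\Pr\nolimits_Ky\text{ lies in the relative interior of }E. \tag{3.4}$$

### 3.2 Finiteness of the number of arcs

**Theorem 2 (finitely many arcs).** *Assume (A), and let $(\check u,\check z,\check p)$ be an extremal, for instance a local minimizer together with its adjoint state. There is a set $\mathcal S$, with $\mathcal S_0\subset\mathcal S\subset[0,T]$ and with no accumulation point in $[0,T)$, such that every component of $[0,T]\setminus\mathcal S$ is an arc. The set $\mathcal S$ can be taken finite in each of the following cases:*

*(a) $\Psi=0$;*

*(b) $\gamma>1/2$;*

*(c) $f(t,u)=f_0(t)-\mathcal Au$, and the matrices $\mathcal A$ and $\mathcal B$ are constant.*

*In case (a), for every $t_0\in[0,T]$ and each side of $t_0$ that lies in $[0,T]$, the function $\xi\mapsto(\check u,\check z,\check p)(t_0\pm e^{-\xi})$ has a bounded holomorphic extension to a domain of the form (2.6).*

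*Proof.* By compactness, it suffices to show that each $t_0<T$, and also $t_0=T$ in cases (a)–(c), has one-sided neighborhoods that are arcs. Each time we reduce the optimality system to (2.2).

*Step 1: $t_0<T$, or $t_0=T$ in case (a).* Choose $\delta_0$ so that $[t_0-\delta_0,t_0+\delta_0]$ contains no point of $\mathcal S_0$ other than, possibly, $t_0$. Set

$$X(r)=\big(r,\ \check u(t_0+r),\ \check u(t_0-r),\ \check p(t_0+r),\ \check p(t_0-r)\big).$$

Let $\phi(r)$ collect the values at $t_0\pm r$ of the three functions $\check z$, $f+\mathcal B\check z$ and $D^\top\check p+\nabla_uL$. If $t_0$ is $0$ or $T$, we omit everything that refers to the missing side. Then $X$ is continuous on $[0,\delta_0]$ and $\phi$ is continuous on $(0,\delta_0]$.

For integrable $\psi$, and up to functions that are analytic for $|r|<\delta_0$,

$$\begin{aligned}
\Gamma(\alpha)I_t^\alpha\psi(t_0+r)&=\int_0^r(r-\rho)^{\alpha-1}\psi(t_0+\rho)\,d\rho+\int_0^{\delta_0}(r+\rho)^{\alpha-1}\psi(t_0-\rho)\,d\rho,\\
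\Gamma(\alpha)I_t^\alpha\psi(t_0-r)&=\int_r^{\delta_0}(\rho-r)^{\alpha-1}\psi(t_0-\rho)\,d\rho .
\end{aligned}$$

After splitting at $\rho=r$, all these integrals have the form (2.1), with $\nu=\alpha$ and $\beta=1$. The same holds for $I^\alpha_{T-t}$ by reflection. The term $p_T$ is analytic near $t_0$ if $t_0<T$, and it vanishes in case (a). Thus (1.4) and (3.1) give the first relation in (2.2).

The second relation follows from (A), (3.3) and (3.4), with one branch for each choice of a face on each side of $t_0$.

By item 1 of Theorem 1, $\check z(t_0\pm r)$ is a fixed analytic function of $X(r)$ for small $r$. Item 3 gives the analyticity of $\check u,\check z,\check p$ for small $r>0$, as well as the holomorphic extension. Now write $K=\{z:e_j\cdot z\le b_j\}$, with finitely many inequalities. By item 2, each function $e_j\cdot\check z(t_0\pm r)-b_j$ vanishes either for all small $r>0$ or for none. The set of active constraints is therefore constant on each side of $t_0$, and so is the face.

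In the remaining steps $t_0=T$ and $r=T-t$. Note that a power $r^\nu$ with $\nu>0$ equals $\mathsf A1$ for $\alpha=\beta=1$. If we append the constant $1$ to $\phi$, finite sums of nonnegative powers are thus allowed as inhomogeneities in (2.2).

*Step 2: $t_0=T$ in case (b).* Put $s=r^{1-\gamma}$, $q=s\check p$ and $X=(r,s,\check u,q)$. This function is continuous up to $r=0$ by (3.2). Let $\phi=(1,\hat z,\phi^1,\phi^2)$, where

$$\hat z=s\check z,\qquad\phi^1=sf+\mathcal B\hat z,\qquad\phi^2=(sD)^\top q+s^2\nabla_uL .$$

By (3.4), at each $r$ we have $\hat z=-\mu^{-1}Q_E\mathcal B^\top q+sc_E$ for some face $E$. Moreover, $sD=s\,\partial_uf+(\partial_u\mathcal B)\hat z$. Hence $\phi$ is a continuous selection of finitely many analytic functions of $X$.

With $\nu_i=\gamma_i+\gamma-1$, equations (1.4) and (3.1) read

$$\begin{aligned}
\check u_i&=H_i(r)+\frac1{\Gamma(\gamma_i)}\int_r^{\delta_0}\rho^{\nu_i-1}\Big(1-\frac r\rho\Big)^{\gamma_i-1}\phi^1_i(\rho)\,d\rho,\\
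q_i&=\frac{\partial_i\Psi(\check u(T))}{\Gamma(\gamma_i)}\,r^{\gamma_i-\gamma}+\frac{r^{\nu_i}}{\Gamma(\gamma_i)}\int_0^1v^{2\gamma-2}(1-v)^{\gamma_i-1}\phi^2_i(rv)\,dv,
\end{aligned}$$

with $H_i$ analytic near $0$. Since $\gamma>1/2$, the parameters $\nu_i$ and $\beta=2\gamma-1$ are positive, and Theorem 1 applies. We conclude as in Step 1, using the functions $e_j\cdot\hat z-sb_j$.

*Step 3: $t_0=T$ in case (c).* Now $D=-\mathcal A$. Take $N$ with $N\gamma\ge1$. By (1.5),

$$\sum_{j<N}(\mathbf I^*D^\top)^jp_T=p_-+p_+,$$

where $p_-$ is a finite sum of negative powers of $r$ and $p_+$ is a finite sum of nonnegative powers. The function $\tilde p=\check p-p_--p_+$ solves

$$\tilde p=(\mathbf I^*D^\top)^Np_T+\mathbf I^*[D^\top\tilde p+\nabla_uL].$$

The first term on the right is a finite sum of positive powers, so $\tilde p$ is continuous up to $T$.

Let $E$ be a face whose relative interior contains $\check z(T-r)$ along a sequence $r\downarrow0$. Since $K$ is bounded, (3.3) and (3.4) show that $Q_E\mathcal B^\top p_-$ is bounded along this sequence. Being a finite sum of negative powers, it vanishes identically. Hence, for every small $r$,

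$$\check z=-\mu^{-1}Q_E\mathcal B^\top(p_++\tilde p)+c_E$$

for one of these faces. We apply Theorem 1 with $X=(r,\check u,\tilde p,p_+)$ and $\phi=(1,\check z,f+\mathcal B\check z,D^\top\tilde p+\nabla_uL)$, and conclude as in Step 1. ∎

*Remark 1 (degeneracies).* Theorem 2 allows tangential contact of any order, simultaneous switching of several constraints, and intervals on which an active constraint has a zero multiplier.

*Remark 2 (smooth data).* Analyticity cannot be replaced by $C^\infty$ regularity. Take $K=[0,1]$ and any $\chi\in C_c^\infty(0,T)$ with $0\le\chi<1$. Consider $\mathrm d_t^\gamma u+u=z-\chi$ with $u(0)=0$, $\Psi=0$ and $L=\frac12(u-u_d)^2$. Here $u_d=\mu(\mathrm d^\gamma_{T-t}\chi+\chi)$, and $\mathrm d^\gamma_{T-t}$ is the right-sided Caputo derivative. Then $(0,\chi,-\mu\chi)$ is an extremal, and it is optimal by convexity. The zero set of $\chi$ can have infinitely many components.

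### 3.3 Two examples

We first show that the restriction on the orders in case (b) reflects an actual phenomenon. In classical control theory, chattering is associated with singular arcs [24]. Here it occurs although the Hamiltonian is uniformly convex in the control.

**Theorem 3 (terminal chattering).** *For every $\gamma\in(0,1/2)$ there is a problem (1.1)–(1.3) satisfying (A), with $n=m=4$, $K=[0,1]^4$, orders $(\gamma,\gamma,\gamma,1-\gamma)$ and a linear terminal cost, that has the following properties. The reduced cost is strongly convex in $L^2$. Every component of the unique optimal control reaches and leaves its lower bound infinitely often as $t\uparrow T$.*

*Proof.* Let $T=\mu=1$ and $r=1-t$. Define

$$a(\beta)=\frac{\Gamma(-\beta-\gamma)}{\Gamma(-\beta)},\qquad b(\beta)=\frac{\Gamma(\beta+1-\gamma)}{\Gamma(\beta+1)} .$$

The function $a-b$ has a simple pole at $1-\gamma$, so its reciprocal is holomorphic and vanishes there. By the open mapping theorem, for every small $\tau>0$ there is $\beta$ near $1-\gamma$, with $\operatorname{Re}\beta>0$, such that

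$$1+i\tau\big(a(\beta)-b(\beta)\big)=0. \tag{3.5}$$

This $\beta$ is not real, because $a-b$ is real on the real axis.

Write $R=R_{\gamma,\beta}$. By (1.6) and a change of variables,

$$I_t^\gamma[r^\beta]=a(\beta)r^{\beta+\gamma}+R(r)=t^\gamma W(t),\qquad W(t)=\frac1{\Gamma(\gamma)}\int_0^1(1-\sigma)^{\gamma-1}(1-t\sigma)^\beta\,d\sigma .$$

The function $W$ is analytic for $|t|<1$. Set

$$h(t,s)=\begin{cases}sW(t)-a(\beta)(1-t)^{\beta+\gamma},&t\le1/2,\\ R(1-t),&t>1/2.\end{cases}$$

Then $h$ is piecewise analytic in the sense of (A), and $h(t,t^\gamma)=R(r)$ on $(0,1)$. In particular, $R$ is bounded on $(0,1)$.

To a control $z\in[0,1]^4$ we associate the complex number $\mathsf z=z_1-z_2+i(z_3-z_4)$. The state is $(\operatorname{Re}v,\operatorname{Im}v,s,y)$. It starts from zero and solves

$$\mathrm d_t^\gamma v=\mathsf z,\qquad \mathrm d_t^\gamma s=\Gamma(1+\gamma),\qquad \mathrm d_t^{1-\gamma}y=\operatorname{Re}\big[i\tau\,\bar{\mathsf z}\,(v-h(t,s))\big].$$

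We take $L=0$ and $\Psi=\Gamma(1-\gamma)y$. Since $s=t^\gamma$, the reduced cost is

$$\int_0^1(z_1z_2+z_3z_4)\,dt+\mathcal Q(\mathsf z),\qquad \mathcal Q(\mathsf z)=\int_0^1\Big(\tfrac12|\mathsf z|^2+r^{-\gamma}\operatorname{Re}\big[i\tau\,\bar{\mathsf z}\,(I_t^\gamma\mathsf z-R)\big]\Big)dt. \tag{3.6}$$

Regard $\mathsf z$ as a function of $r$, extended by zero for $r>1$. Then

$$r^{-\gamma}I_t^\gamma\mathsf z=\frac1{\Gamma(\gamma)}\int_1^\infty(\sigma-1)^{\gamma-1}\mathsf z(r\sigma)\,d\sigma,$$

and Minkowski's inequality gives the Hardy inequality

$$\|r^{-\gamma}I_t^\gamma\mathsf z\|_{L^2}\le C_\gamma\|\mathsf z\|_{L^2},\qquad C_\gamma=\frac1{\Gamma(\gamma)}\int_1^\infty(\sigma-1)^{\gamma-1}\sigma^{-1/2}\,d\sigma .$$

Because $\gamma<1/2$, the constant $C_\gamma$ is finite and $r^{-\gamma}R\in L^2$. Choose $\tau$ so that also $4\tau C_\gamma<1$. Then $\mathcal Q$ is strongly convex on $L^2(0,1;\mathbb C)$. Since $|\mathsf z|^2\le2|z|^2$, the quadratic part of the reduced cost is at least $(\frac12-2\tau C_\gamma)\|z\|_{L^2}^2$, so the reduced cost is strongly convex as well.

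The gradient of $\mathcal Q$ with respect to the real inner product is

$$\nabla\mathcal Q(\mathsf z)=\mathsf z+i\tau r^{-\gamma}(I_t^\gamma\mathsf z-R)-i\tau I_{T-t}^\gamma[r^{-\gamma}\mathsf z].$$

By (1.5), (1.6) and (3.5), $\nabla\mathcal Q(r^\beta)=r^\beta\big(1+i\tau(a(\beta)-b(\beta))\big)=0$. Thus $r^\beta$ minimizes $\mathcal Q$. Since $|r^\beta|\le1$, the control formed by the positive and negative parts,

$$\check z=\big((\operatorname{Re}r^\beta)_+,\ (\operatorname{Re}r^\beta)_-,\ (\operatorname{Im}r^\beta)_+,\ (\operatorname{Im}r^\beta)_-\big),$$

is admissible. It minimizes both terms in (3.6), so it is the optimal control. Finally, $r^\beta=r^{\operatorname{Re}\beta}e^{i\operatorname{Im}\beta\log r}$ winds around the origin infinitely often as $r\downarrow0$. ∎

*Remark 3 (a single order).* If $\gamma=1/k$ with an integer $k\ge3$, the equation for $y$ can be replaced by a chain of $k-1$ equations of order $\gamma$. Chattering then occurs in a system with a single order.

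The second example shows that the expansions of Section 2.1 cannot, in general, be summed.

**Proposition 4 (divergence).** *Let $n=m=T=1$, $K=[-\frac12,\frac12]$, $\mu=4$, $L=\frac12u^2$ and $\Psi=0$, with state equation $\mathrm d_t^\gamma u=z$, $u(0)=1$. For a residual set of $\gamma\in(0,1)$, the asymptotic series of the optimal control at $t=0$ diverges for every $t>0$.*

*Proof.* The problem is strongly convex and has a unique solution. Since $\Gamma(1+\gamma)>5/6$, we have $2/5<\check u<8/5$, and hence $0<\check p<2$ on $[0,1)$. Therefore

$$\check z=-\tfrac14I^\gamma_{T-t}\check u,\qquad\check u=1+I_t^\gamma\check z,\qquad c_0:=\check z(0)\ne0 .$$

Let $\gamma$ be irrational. We use the observation after Lemma 1, formulas (1.5) and (1.6), and the reflection formula for $\Gamma$. By induction on $k$, the part of the expansion of $\check z$ with exponent $2k\gamma$ is $c_kt^{2k\gamma}$, where

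$$\frac{c_k}{c_0}=\frac{(-1/4)^k}{\Gamma(1+2k\gamma)}\prod_{j=1}^k\frac{\sin((2j-1)\pi\gamma)}{\sin(2j\pi\gamma)} .$$

Let $O_N$ be the open set of $\gamma\in(0,1)$ for which the right hand side is defined and exceeds $k!$ in modulus for some $k\ge N$. If $k\ge N$ is a power of two and $l$ is odd, then at $\gamma=l/(2k)$ the last denominator vanishes and no numerator does. Thus $O_N$ contains a punctured neighborhood of each such point, and it is dense.

The irrational points of $\bigcap_NO_N$ form a residual set. For each of them, the sequence $c_kt^{2k\gamma}$ is unbounded for every $t>0$. ∎

### 3.4 Discretization

In the rest of the paper $\Psi=0$. Piecewise polynomials with $N$ degrees of freedom approximate a noninteger power $t^\gamma$ only at a rate $\exp(-c\sqrt N)$, even with free knots and degrees [6]. The holomorphic extension in Theorem 2 allows a faster rate through the double exponential change of variables of Takahasi and Mori [21]. Its use for weakly singular linear integral equations is studied in [16].

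For an interval $I=(a,b)$ and $N\ge3$, we set

$$x_{I,N}(t)=\Pr\nolimits_{[-1,1]}\Big(\frac1{\log N}\operatorname{arsinh}\log\frac{t-a}{b-t}\Big),\qquad t\in I .$$

Given a partition $\mathcal T$ of $(0,T)$ into finitely many intervals, let $\mathbb V_N(\mathcal T)$ be the space of functions that, on each $I\in\mathcal T$, are polynomials of degree at most $N$ in $x_{I,N}$. Its dimension is $(N+1)\,\#\mathcal T$.

**Proposition 5 (approximation).** *Assume (A) and $\Psi=0$. Let $(\check u,\check z,\check p)$ be an extremal, and let $\check{\mathcal T}$ be its finite partition into arcs from Theorem 2. There is $c>0$ such that, for every $N\geq3$, some $U\in\mathbb V_N(\check{\mathcal T})^n$ and $Z\in\mathbb V_N(\check{\mathcal T})^m\cap Z_{\rm ad}$ satisfy*

$$\|\check u-U\|_{L^\infty}+\|\check z-Z\|_{L^\infty}\lesssim e^{-cN/\log N}.$$

*The constants depend on the extremal, but not on $N$.*

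*Proof.* Parametrize an arc $(a,b)$ by $t(\sigma)=a+(b-a)/(1+e^{-\sinh\sigma})$, $\sigma\in\mathbb R$. Then $b-t(\sigma)=e^{-\zeta}$ with

$$\zeta=\sinh\sigma+\log(1+e^{-\sinh\sigma})-\log(b-a).$$

If $|\operatorname{Im}\sigma|\le\pi/4$ and $\operatorname{Re}\sigma$ is large, then $\operatorname{Re}\zeta$ is large and $|\zeta|\le2\operatorname{Re}\zeta$, so that $\zeta\in\Omega_\ell$. By Theorem 2, the function $g(\sigma)=(\check u,\check z)(t(\sigma))$ has a bounded holomorphic extension to this half strip. The same holds as $\operatorname{Re}\sigma\to-\infty$, and $g$ is real analytic on $\mathbb R$. Hence $g$ is bounded and holomorphic in some strip $|\operatorname{Im}\sigma|<d_0$.

Consequently, $x\mapsto g(x\log N)$ is holomorphic, with a bound $B$ independent of $N$, inside the Bernstein ellipse of parameter $\varrho=1+d_0/\log N$. By Bernstein's estimate [22, Theorem 8.2], its Chebyshev truncation of degree $N$ has error at most $2B\varrho^{-N}/(\varrho-1)$ on $[-1,1]$, in each component. We compose this polynomial with $x_{I,N}$. This gives the asserted error wherever $|\sigma|\le\log N$.

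The remaining times lie within $Te^{-N/4}$ of an end of the arc, and the approximation is constant near each end. Since $\check u$ and $\check z$ are $\gamma$-Hölder continuous on the arc, the error there is larger by at most $O(e^{-\gamma N/4})$.

It remains to enforce the constraints. Let $\tilde Z$ be the approximation of $\check z$ just constructed, and let $\eta=\|\tilde Z-\check z\|_{L^\infty}$. Truncation is linear and preserves constants, so $\tilde Z$ takes values in the affine hull of $K$. Choose a closed ball of that hull, with center $z_*$ and radius $\rho_*>0$, contained in $K$. By convexity,

$$Z=\frac{\rho_*\tilde Z+\eta z_*}{\rho_*+\eta}$$

takes values in $K$, and $|Z-\tilde Z|\lesssim\eta$. ∎

### 3.5 Convergence

We finally specialize to the linear quadratic problem

$$f=f_0(t)-\mathcal Au,\qquad L=\tfrac12|\mathcal Cu-u_d(t)|^2,\qquad\Psi=0, \tag{3.7}$$

with constant matrices $\mathcal A,\mathcal B,\mathcal C$. The control to state map $\mathfrak S$ is affine and continuous in $L^2$. The reduced cost $\mathcal J(z)=J(\mathfrak Sz,z)$ is strongly convex, so it has a unique minimizer $\check z\in Z_{\rm ad}$, and

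$$\mathcal J(z)\ge\mathcal J(\check z)+\frac\mu2\|z-\check z\|_{L^2}^2\qquad\forall z\in Z_{\rm ad}. \tag{3.8}$$

Since the switching times are not known, the partition is one of the unknowns. We impose the state equation through an exact penalty. Define

$$\operatorname{res}(U,Z)=\big\|U-u_0-\mathbf I[f_0-\mathcal AU+\mathcal BZ]\big\|_{L^2},\qquad J_N=J+N\operatorname{res}.$$

Given $M$ and $N$, the discrete problem is to minimize $J_N(U,Z)$ subject to

$$\#\mathcal T\le M,\qquad U\in\mathbb V_N(\mathcal T)^n,\qquad Z\in\mathbb V_N(\mathcal T)^m\cap Z_{\rm ad}. \tag{3.9}$$

It has $O(MN)$ unknowns, and it is convex for each fixed $\mathcal T$. By a *discrete solution* we mean any feasible point whose value is within $e^{-N}$ of the infimum.

**Theorem 4 (convergence).** *Consider problem (3.7) with piecewise analytic $f_0$ and $u_d$. There are $M_0$, $N_0$ and $c>0$, depending on the data, such that for $M\ge M_0$ and $N\ge N_0$ every discrete solution $(\check U,\check Z)$ satisfies*

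$$\|\check u-\check U\|_{L^2}+\|\check z-\check Z\|_{L^2}\lesssim e^{-cN/\log N}.$$

*The hidden constant is independent of $M$ and $N$.*

*Proof.* Let $M_0=\#\check{\mathcal T}$, which is finite by Theorem 2. The pair from Proposition 5 satisfies (3.9). Hence, for some $c'>0$,

$$J_N(\check U,\check Z)\le\mathcal J(\check z)+CNe^{-c'N/\log N}+e^{-N}.$$

The operator $1+\mathbf I\mathcal A$ is invertible on $L^2$, so $\|U-\mathfrak SZ\|_{L^2}\lesssim\operatorname{res}(U,Z)$. The cost is convex in the state and $\mathfrak SZ_{\rm ad}$ is bounded. Therefore $J(U,Z)\ge\mathcal J(Z)-C_3\operatorname{res}(U,Z)$ for all $U\in L^2$ and $Z\in Z_{\rm ad}$. Together with (3.8), this gives

$$\frac\mu2\|\check Z-\check z\|^2_{L^2}+(N-C_3)\operatorname{res}(\check U,\check Z)\le CNe^{-c'N/\log N}+e^{-N}.$$

For $N\ge C_3+1$, this bounds both the control error and the residual. The estimate for the state follows from $\|\check U-\check u\|_{L^2}\lesssim\operatorname{res}(\check U,\check Z)+\|\check Z-\check z\|_{L^2}$. ∎

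*Remark 4 (limitations).* Theorem 2 gives finiteness for each extremal. Unlike [20], it does not give a bound that is uniform over families of data. For a nonlinear state equation with a terminal cost, we have not decided the borderline case $\gamma=1/2$, nor the case of a single order below $1/2$ that is not the reciprocal of an integer. Theorem 4 is an error estimate with exactly evaluated integrals. The minimization over the knots is not convex, and we make no claim about its computational cost.
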